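\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\IB{\mathrm{IB}}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\cE{\mathcal{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Seed}{Seed}
\DeclareMathOperator{\Walk}{Walk}
\DeclareMathOperator{\Update}{Update}

\title{A Quasi-Polynomial Time Approximation Scheme for the\\
Information Bottleneck and Its Learnability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Information Bottleneck (IB) objective $I(X;Z)-\beta I(Y;Z)$ learns a nontrivial representation only above a threshold $\beta_0$, the inverse of the strong data processing constant of the dataset. Minimizing the objective is NP-hard, and second-order estimates of $\beta_0$ can be off by an unbounded factor. In this paper, we show that both problems can be approximated arbitrarily well in quasi-polynomial time, on every finite dataset and for any number of labels. For each fixed $\epsilon>0$ and a dataset of size $n$, we determine $1-1/\beta_0$ within a factor $1+\epsilon$ in deterministic time $\exp((\log n)^{O(1)})$. For each fixed $\beta$, we also find an encoder whose objective value is within $\epsilon(\beta-1)(I(Y;Z^*)+o(1))$ of a global optimum $Z^*$. Both results follow from a structure theorem: a nearly optimal cluster can be computed from polylogarithmically many examples, using random walks and the usual IB update. As consequences, we obtain approximation schemes for the Pareto frontier, and for the log-Sobolev and modified log-Sobolev constants of finite Markov chains.
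\end{abstract}

\section{INTRODUCTION}

In the Information Bottleneck of \citet{tishby}, an encoder $p(z|x)$ is chosen to minimize
\begin{equation}
\IB_\beta(Z)=I(X;Z)-\beta I(Y;Z).
\end{equation}
\citet{wu} showed that some encoder beats the trivial one exactly when $\beta$ exceeds a threshold $\beta_0$, and asked how to find $\beta_0$ from the data. From the second-order variation of the objective, they derived sufficient conditions for learnability and a practical estimate based on a \emph{conspicuous subset}.

These conditions can prove that learning is possible, but they cannot prove that it is impossible. That requires a global bound on a nonconvex function. The same obstacle appears above the threshold, where the IB iteration may stop at a local optimum and exact optimization is NP-hard \citep{bruno}.

This work gives global guarantees for both problems. Specifically:
\begin{itemize}
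\item We prove that a nearly optimal cluster is always the output of a short program, which starts from a few examples and uses two classical operations (Theorem~\ref{thm:main}).
\item We deduce a sufficient condition for IB-learnability that is also necessary, up to an arbitrarily small change in $\beta$ (Theorem~\ref{thm:cond}).
\item We give quasi-polynomial time approximation schemes for the threshold (Theorem~\ref{thm:threshold}), the optimal encoder (Theorem~\ref{thm:encoder}) and the Pareto frontier (Corollary~\ref{cor:frontier}).
\item We obtain the same kind of scheme for the log-Sobolev and modified log-Sobolev constants of a finite Markov chain, reversible or not (Corollary~\ref{cor:lsi}).
\end{itemize}

\subsection{A Motivating Example}

Let $X_1$ be uniform on $C$ classes. Let the label $Y_1$ equal $X_1$ with probability $\theta$, and be uniformly random otherwise. Every second-order estimate of $\beta_0$ is at least $1/\theta^2$. The true threshold tends to $1/\theta$ as $C\to\infty$, and in this limit the cluster consisting of one class attains it.

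Now take $\theta=1/2$ and add an independent nuisance. Let $X_2$ be a long uniform bit string, and let $Y_2$ reveal each of its bits with probability $0.1$. For $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$, the threshold is still about $2$. The second-order estimate is $4$, and clusters consisting of one example give about $10$. The useful cluster lies at an intermediate scale. In a general dataset, no product structure points to it, and there are exponentially many subsets to try.

\section{RELATED WORK}

\citet{wu} identify $1/\beta_0$ with the strong data processing constant, also called the hypercontractivity coefficient \citep{ahlswede,anantharam}. \citet{wufischer} extend the second-order analysis to later phase transitions. \citet{kim} estimate the coefficient by local optimization.

\citet{witsenhausen} describe the IB optimum as a convex envelope over clusters. \citet{hirche} approximate it using a net of the label simplex, whose size is exponential in the number of labels. \citet{bruno} prove that the optimum is NP-hard to compute for each fixed rational $\beta>1$, even with an inverse polynomial additive error. To our knowledge, no published algorithm approximates $\beta_0$ to arbitrary fixed accuracy in subexponential time.

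For reversible chains, the $L^2$ mixing time determines the log-Sobolev constant within a factor $O(\log\log(1/\pi_{\min}))$ \citep{diaconis}. \citet{faust} give a convergent semidefinite hierarchy for this constant, and related relaxations for the modified log-Sobolev and strong data processing constants. They leave the rate of convergence open.

Our ingredients have the following origins. The walk is the iteration of \citet{richardson} and \citet{lucy}, with restarts as in local PageRank clustering \citep{andersen}. Growing a solution from a few guessed vertices appears in \citet{bhaskara} and \citet{arora}. Our accounting across scales was suggested by the information-theoretic treatments of majorizing measures by \citet{liu} and \citet{zadik}. Theorem~\ref{thm:tight} is a nearly lossless analogue of the tightening lemma of \citet{rothaus}. The encoder is assembled by the vertex direction method for mixtures \citep{lindsay}.

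\section{IB-LEARNABILITY AND CLUSTERS}

A \emph{dataset of size $n$} is an explicit rational table $p(x,y)$ on $\X\times\Y$ whose nonzero entries are at least $1/n$ and have bit length polynomial in $n$. The empirical distribution of $n$ examples is one. We write $p$ and $q$ for the marginals of $X$ and $Y$. We assume that both are positive, so $|\X|,|\Y|\le n$, and that $X$ and $Y$ are not independent.

Let $W(y|x)=p(y|x)$. A \emph{cluster} is a distribution $r$ on $\X$. Its label distribution is $rW$, and its posterior is $r(x|y)=r(x)W(y|x)/rW(y)$. Logarithms are natural, and $D(r\|\mu)=\sum_x r(x)\log(r(x)/\mu(x))$, even if $\mu$ is not normalized.

\begin{definition}[\citealp{wu}]
$(X,Y)$ is $\IB_\beta$-learnable if some encoder has $\IB_\beta(Z)<0$.
\end{definition}

We use the following facts from \citet{wu} and \citet{anantharam}. The learnable values of $\beta$ form the interval $(\beta_0,\infty)$, where
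\begin{equation}\label{eq:beta0}
\frac1{\beta_0}=\sup_{r\ne p}\frac{D(rW\|q)}{D(r\|p)}
\ \ge\ \rho_m^2:=\max_f\frac{\Var\E[f(X)|Y]}{\Var f(X)}.
\end{equation}
The maximum correlation $\rho_m$ is a singular value, so it is computable in polynomial time. We put $\alpha_0=1-1/\beta_0$.

\begin{definition}
Given $\beta>1$ and positive weights $\mu$ on $\X$, the \emph{gain} of a cluster $r$ is
\[
\Phi(r)=\beta D(rW\|q)-D(r\|\mu).
\]
\end{definition}

By Eq.~(\ref{eq:beta0}), the dataset is $\IB_\beta$-learnable exactly when some cluster has positive gain for $\mu=p$. Other weights $\mu$ will be used to build encoders.

\section{A NEARLY NECESSARY CONDITION FOR IB-LEARNABILITY}

How can we search all clusters for a large gain? We will show that it is enough to search a short list. Put
\[
\kappa=\min\{1,\beta-1\},\qquad B=\max\{2,\beta\},
\]
so that $\kappa B+1-\kappa=\beta$ and $\kappa B\le2(\beta-1)$. Given accuracies $\epsilon,\gamma\in(0,1]$, put
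\begin{equation}\label{eq:param}
\delta=\frac{\epsilon}{10},\quad
T=\Big\lceil\log_{1+\delta}\frac{1+\gamma^{-1}\log|\Y|}{\delta}\Big\rceil,\quad
M=\Big\lceil\frac{TB}{\delta}\Big\rceil,\quad
K=2\binom{T+M}{T}.
\end{equation}
Since $\binom{T+M}{T}\le(e(1+M/T))^T$, we have
\begin{equation}\label{eq:K}
K\le\Big(\frac{2+\log|\Y|}{\epsilon\gamma}\Big)^{O(\epsilon^{-1}\log(2\beta/\epsilon))}.
\end{equation}

We use three instructions. Each returns a strictly positive cluster when its inputs are strictly positive.
\begin{itemize}
\item $\Seed(x)=e^{-\delta\gamma}\mathbf 1_x+(1-e^{-\delta\gamma})p$ is a slightly smoothed point mass at the example $x$.
\item $\Walk(\nu,\nu')$ is the cluster $\nu''$ that solves
\begin{equation}\label{eq:walk}
\nu''(x)=\sum_y\big[\kappa\,\nu'W(y)+(1-\kappa)\,\nu''W(y)\big]\,\nu(x|y).
\end{equation}
It starts from $\nu'$, draws a label, and redraws the example from the posterior of $\nu$. After each such step it stops with probability $\kappa$.
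\item $\Update(\nu)$ is the positive cluster $\nu^+$ that solves
\begin{equation}\label{eq:update}
\nu^+(x)\propto\mu(x)\exp\sum_yW(y|x)\Big[\kappa B\log\frac{\nu W(y)}{q(y)}+(1-\kappa)\log\frac{\nu^+W(y)}{q(y)}\Big].
\end{equation}
For $\beta\ge2$, this is the update of \citet{tishby} for a single cluster.
\end{itemize}
Both equations have unique solutions (Appendix~\ref{app:prelim}).

\begin{definition}
A \emph{program} of length $k$ is a sequence $\nu_0=p,\nu_1,\dots,\nu_k$ in which each $\nu_i$ with $i\ge1$ is a seed, or is obtained from earlier members by $\Walk$ or $\Update$. Its output is $\nu_k$. A \emph{candidate} is the output of a program of length at most $K$.
\end{definition}

There are $(nK)^{O(K)}$ candidates. The following theorem is the main result of the paper.

\begin{theorem}[\textbf{Short programs}]\label{thm:main}
For every dataset, every $\beta>1$, all positive weights $\mu$ and every cluster $r_0$, some candidate $\nu$ satisfies
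\[
\Phi(\nu)\ \ge\ \Phi(r_0)-\epsilon(\beta-1)\big(D(r_0W\|q)+\gamma\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The idea is to write $r_0$ as an average of pieces, each tracked by a candidate. Single examples are tracked almost perfectly, but they carry a great deal of irrelevant information. We weigh this information against the tracking error at $T$ geometrically spaced exchange rates. At each rate, either $\Walk$ or $\Update$ improves the trade-off, or a bound on $\Phi(r_0)$ passes to the next lower rate.

The error in Theorem~\ref{thm:main} scales with the information in $r_0$, rather than with $\log n$. This matters at the onset of learning, where the best cluster may carry very little information. The next theorem uses the second-order condition to remove the remaining additive term $\gamma$.

\begin{theorem}[\textbf{Tightening}]\label{thm:tight}
Let $0<\epsilon\le1/10$ and $\gamma_\epsilon=\epsilon^3e^{-6/\epsilon}/4$. Suppose that $0<\alpha\le1-\rho_m^2$ and
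\[
D(r\|p)-D(rW\|q)\ge\alpha\big(D(r\|p)-\gamma_\epsilon\big)\quad\text{for every cluster } r.
\]
Then $\alpha_0\ge(1-6\epsilon)\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:tight}. Together, the two theorems give a two-sided condition, proved in Appendix~\ref{app:threshold}.

\begin{theorem}[\textbf{Two-sided condition}]\label{thm:cond}
Let $0<\epsilon\le1/10$, $\gamma=\gamma_\epsilon$ and $\mu=p$.
\begin{enumerate}
\item[(a)] If $\beta>1/\rho_m^2$, or some candidate has positive gain, then $(X,Y)$ is $\IB_\beta$-learnable.
\item[(b)] If $\beta\le1/\rho_m^2$ and every candidate has gain at most $\epsilon(\beta-1)\gamma$, then
\[
1-1/\beta_0\ \ge\ (1-7\epsilon)(1-1/\beta).
\]
\end{enumerate}
\end{theorem}

\section{DISCUSSION}

\paragraph{A few examples determine the onset of learning.}
For fixed $\beta$ and $\epsilon$, Theorem~\ref{thm:cond} leaves two ways to detect learnability. Either the trivial representation is locally unstable, or a profitable cluster can be grown from $(\log|\Y|)^{O(1)}$ examples. The number of examples does not depend on $|\X|$.

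\paragraph{Hardness of approximation.}
The results of Section~\ref{sec:alg} limit how far the hardness theorem of \citet{bruno} can be strengthened. For fixed $1<b_1<b_2$, distinguishing $\beta_0\le b_1$ from $\beta_0\ge b_2$ on a dataset of size $n$, with $n$ given in unary, is not NP-hard unless all of NP has quasi-polynomial time algorithms.

\paragraph{Limitations.}
The exponents are far too large for practical use, and the input is an explicit table. The exponent in Eq.~(\ref{eq:K}) also grows with $\log\beta$. If $\beta_0$ grows with $n$, our quasi-polynomial guarantee is therefore additive in $1/\beta_0$, and not multiplicative in $\beta_0$.

\section{COMPUTING THE THRESHOLD AND THE ENCODER}\label{sec:alg}

\subsection{Approximation Algorithms}

To compute the threshold, we start from the second-order estimate and lower it for as long as a profitable candidate exists.

\medskip
\noindent\textbf{Algorithm 1} (accuracy $\epsilon\le1/16$; candidates use $\gamma=\gamma_\epsilon$ and $\mu=p$).
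\begin{enumerate}
\item Set $\hat\alpha=1-\rho_m^2$. If $\hat\alpha=0$, return $\hat\beta=1$.
\item Set $\alpha=(1-\epsilon)\hat\alpha$ and $\beta=1/(1-\alpha)$. List all candidates.
\item If one has gain above $\epsilon(\beta-1)\gamma$, set $\hat\alpha=\alpha$ and go to step 2. Otherwise return $\hat\beta=1/(1-\hat\alpha)$.
\end{enumerate}

\begin{theorem}[\textbf{Threshold}]\label{thm:threshold}
Fix $\epsilon\in(0,1]$. On every dataset of size $n$, Algorithm 1 with accuracy $\epsilon/16$ runs in time $\exp\big(C_\epsilon(\log n)^{O(\epsilon^{-1}\log(2/\epsilon))}\big)$ and returns $\hat\beta\ge\beta_0$ with
\[
1-1/\hat\beta\ \le\ (1+\epsilon)(1-1/\beta_0).
\]
In particular, $|1/\hat\beta-1/\beta_0|\le\epsilon$. If $\beta_0\le b$, then replacing $\epsilon$ by $\epsilon/(2b)$ gives $\hat\beta-1\le(1+\epsilon)(\beta_0-1)$.
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. Above the threshold, we build an encoder one cluster at a time. The weights $\mu$ favor the examples that the current clusters explain poorly.

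\begin{theorem}[\textbf{Encoder}]\label{thm:encoder}
Let $1+1/n\le\beta\le n$ and $\epsilon,\gamma\in(0,1]$. In deterministic time $(nK)^{O(K)}$, one can compute an encoder $\hat Z$ such that, for every encoder $Z$,
\[
\IB_\beta(\hat Z)\ \le\ \IB_\beta(Z)+\epsilon(\beta-1)\big(I(Y;Z)+3\gamma\big).
\]
For fixed $\beta,\epsilon$ and $\gamma=1/\log n$, this time is $\exp((\log n)^{O(1)})$.
\end{theorem}

Let $F(R)=\max\{I(Y;Z):I(X;Z)\le R\}$ be the Pareto frontier of the information plane.

\begin{corollary}\label{cor:frontier}
Fix $\epsilon>0$. Given $R\ge0$, one can compute in time $\exp((\log n)^{O(1)})$ an encoder with $I(X;\hat Z)\le R$ and $I(Y;\hat Z)\ge F(R)-\epsilon(R+1/\log n)$.
\end{corollary}

Both are proved in Appendix~\ref{app:encoder}.

\subsection{Special Cases: Markov Chains}

Consider an irreducible finite Markov chain with stationary law $\pi$. Let $(A,A')$ be two consecutive states in stationarity, and let $\Ent f=\E_\pi[f\log f]-\E_\pi f\,\log\E_\pi f$. The log-Sobolev and modified log-Sobolev constants are
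\[
\alpha_{\rm LS}=\inf_f\frac{\frac12\E\big(\sqrt{f(A)}-\sqrt{f(A')}\big)^2}{\Ent f},\qquad
\alpha_{\rm MLS}=\inf_f\frac{\E\big[f(A)\log\frac{f(A)}{f(A')}\big]}{\Ent f},
\]
where $f$ ranges over positive nonconstant functions.

\begin{corollary}\label{cor:lsi}
Fix $\epsilon>0$. If the law of $(A,A')$ is given as a table whose nonzero entries are at least $1/n$, then $\alpha_{\rm LS}$ and $\alpha_{\rm MLS}$ can be computed within a factor $1+\epsilon$ in deterministic time $\exp((\log n)^{O(1)})$.
\end{corollary}

The proof, in Appendix~\ref{app:lsi}, approximates each constant by a known multiple of $\alpha_0$ for a suitable dataset.

\section{CONCLUSION}

We have shown that nearly optimal IB clusters have short descriptions in terms of the data. This gives global approximation guarantees, in quasi-polynomial time, for the onset of learning and for the optimal trade-off above it. We leave open whether polynomial time suffices, and whether the dependence on large $\beta$ can be removed.

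\begin{thebibliography}{99}\small
\bibitem[Ahlswede and G\'acs(1976)]{ahlswede} R. Ahlswede and P. G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.} 4, 1976.
\bibitem[Anantharam et al.(2013)]{anantharam} V. Anantharam, A. Gohari, S. Kamath and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.
\bibitem[Andersen et al.(2006)]{andersen} R. Andersen, F. Chung and K. Lang. Local graph partitioning using PageRank vectors. \emph{FOCS}, 2006.
\bibitem[Arora et al.(2010)]{arora} S. Arora, B. Barak and D. Steurer. Subexponential algorithms for Unique Games and related problems. \emph{FOCS}, 2010.
\bibitem[Bhaskara et al.(2010)]{bhaskara} A. Bhaskara, M. Charikar, E. Chlamt\'a\v{c}, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. \emph{STOC}, 2010.
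\bibitem[Bruno and Vaccaro(2026)]{bruno} R. Bruno and U. Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026.
\bibitem[Diaconis and Saloff-Coste(1996)]{diaconis} P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.} 6, 1996.
\bibitem[Faust and Fawzi(2024)]{faust} O. Faust and H. Fawzi. Sum-of-squares proofs of logarithmic Sobolev inequalities on finite Markov chains. \emph{IEEE Trans. Inf. Theory} 70, 2024.
\bibitem[Hirche and Winter(2020)]{hirche} C. Hirche and A. Winter. An alphabet-size bound for the information bottleneck function. \emph{ISIT}, 2020; arXiv:2611.30697.
\bibitem[Kim et al.(2017)]{kim} H. Kim, W. Gao, S. Kannan, S. Oh and P. Viswanath. Discovering potential correlations via hypercontractivity. \emph{NeurIPS}, 2017.
\bibitem[Lindsay(1983)]{lindsay} B. G. Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} 11, 1983.
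\bibitem[Liu(2025)]{liu} J. Liu. Simple and sharp generalization bounds via lifting. arXiv preprint, 2025.
\bibitem[Lucy(1974)]{lucy} L. B. Lucy. An iterative technique for the rectification of observed distributions. \emph{Astron. J.} 79, 1974.
\bibitem[Richardson(1972)]{richardson} W. H. Richardson. Bayesian-based iterative method of image restoration. \emph{J. Opt. Soc. Am.} 62, 1972.
\bibitem[Rothaus(1985)]{rothaus} O. S. Rothaus. Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 64, 1985.
\bibitem[Tishby et al.(2000)]{tishby} N. Tishby, F. C. Pereira and W. Bialek. The information bottleneck method. arXiv:physics/0004057, 2000.
\bibitem[Witsenhausen and Wyner(1975)]{witsenhausen} H. Witsenhausen and A. Wyner. A conditional entropy bound for a pair of discrete random variables. \emph{IEEE Trans. Inf. Theory} 21, 1975.
\bibitem[Wu and Fischer(2020)]{wufischer} T. Wu and I. Fischer. Phase transitions for the information bottleneck in representation learning. \emph{ICLR}, 2020.
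\bibitem[Wu et al.(2019)]{wu} T. Wu, I. Fischer, I. L. Chuang and M. Tegmark. Learnability for the information bottleneck. \emph{UAI}, 2019; arXiv:1907.07331.
\bibitem[Zadik(2026)]{zadik} I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\huge\textbf{Appendix}}\end{center}

Appendix~\ref{app:prelim} checks that the candidates are well defined and computable. Appendix~\ref{app:main} proves Theorem~\ref{thm:main}, and Appendix~\ref{app:tight} proves Theorem~\ref{thm:tight}. Appendices~\ref{app:threshold}, \ref{app:encoder} and \ref{app:lsi} derive the results on the threshold, the encoder and Markov chains.

\section{Preliminaries}\label{app:prelim}

We use data processing, joint convexity and the chain rule for $D$. We also use the following identity. If $r'$ is a random distribution with mean $r$, then
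\begin{equation}\label{eq:comp}
\E D(r'\|\sigma)=\E D(r'\|r)+D(r\|\sigma)
\end{equation}
for every $\sigma$ that is positive on the support of $r$.

\paragraph{The instructions are well defined.}
The right side of Eq.~(\ref{eq:walk}) is a $(1-\kappa)$-contraction of $\nu''$ in $\ell_1$. This remains true on the support of $\nu$ when $\nu$ has zeros and $\nu'\ll\nu$. In all these cases $\Walk(\nu,\nu')$ is linear in $\nu'$, and $\Walk(\nu,\nu)=\nu$.

Write $\osc g=\max g-\min g$. The positive clusters form a complete metric space under $\osc\log(\nu/\nu')$, and $\osc\log(\nu W/\nu'W)\le\osc\log(\nu/\nu')$. So the right side of Eq.~(\ref{eq:update}) is a $(1-\kappa)$-contraction of $\nu^+$ in this metric.

\paragraph{Running time.}
Let $N=nK$, and suppose that $\beta$, $1/\kappa$ and $\max_x|\log\mu(x)|$ are at most $N^{O(1)}$. This holds in all our applications. Note that $1/(\epsilon\gamma)=O(K)$, because $K\ge2^T$.

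One instruction increases $1+\max_x|\log\nu(x)|$ by a factor of at most $N^{O(1)}$. For $\Walk$, this follows from $\nu''(x)\ge\kappa\,\nu(x)\min\nu'$. For $\Update$, it follows by taking oscillations of logarithms in Eq.~(\ref{eq:update}). Hence every entry of every candidate is at least $\exp(-N^{O(K)})$.

On such inputs, each instruction has Lipschitz constant at most $\exp(N^{O(K)})$. We iterate the contractions $N^{O(K)}$ times, using numbers with $N^{O(K)}$ bits. This computes all candidates, their logarithms and their gains within $\exp(-N^K)$, in time $N^{O(K)}$. Every test below has at least inverse polynomial slack, so we describe the algorithms in exact arithmetic.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $G$ be the largest gain of a candidate, and put
\[
\Gamma=\Phi(r_0)-G,\qquad \Lambda=\kappa B\big(D(r_0W\|q)+\gamma\big).
\]
We will show that $\Gamma\le5\delta\Lambda$. This suffices, because $\kappa B\le2(\beta-1)$ and $\delta=\epsilon/10$. We may assume $\Gamma>0$. Define
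\[
D_\kappa(r\|\nu)=D(r\|\nu)-(1-\kappa)D(rW\|\nu W)\ \ge\ 0.
\]

\subsection{States and moves}

A \emph{state} $S$ is a finitely supported random pair $(r,\pi)$, where $r$ is a cluster with $\E r=r_0$ and $\pi$ is a program. We write $\nu$ for the output of $\pi$. The \emph{length} of $S$ is the largest length of $\pi$. States appear only in the analysis.

A state $S'=(r',\pi')$ is a \emph{$k$-refinement} of $S$ if the two can be coupled so that $\E[r'\mid r,\pi]=r$ and $\pi'$ extends $\pi$ by at most $k$ instructions. Gluing couplings shows that a $k'$-refinement of a $k$-refinement is a $(k+k')$-refinement.

To each state we attach four finite nonnegative numbers:
\begin{align*}
a&=\E D_\kappa(r\|r_0), & b&=\kappa\,\E D(rW\|r_0W),\\
u&=\E D_\kappa(r\|\nu), & v&=\kappa\,\E D(rW\|\nu W).
\end{align*}
The numbers $a,b$ measure how finely $r_0$ is divided. The numbers $u,v$ measure how well the programs track the pieces. Also put
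\[
\Delta_*(S)=\Gamma+B(b-v)-(a-u).
\]

\begin{lemma}\label{lem:moves}
Let $S$ be a state.
\begin{enumerate}
\item[(i)] $S$ has a $1$-refinement $S'$ with $b'\le\kappa\log|\Y|$ and $v'\le\kappa\delta\gamma$.
\item[(ii)] If $S'$ is any $k$-refinement of $S$, then $S$ has a $(k+1)$-refinement $S''$ with
\[
a''\le a+b'-b,\qquad u''\le u+v'-v.
\]
\item[(iii)] If $S$ has length less than $K$, then it has a $1$-refinement $S^+$ with $a^+=a$ and $u^+\le u-\Delta_*(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Draw $x\sim r$, set $r'=\mathbf 1_x$, and append $\Seed(x)$. Then $b'/\kappa$ is the mutual information across $W$ with input $r_0$, so it is at most $\log|\Y|$. The bound on $v'$ follows from $\nu'W\ge e^{-\delta\gamma}r'W$.

(ii) Both $\nu$ and $\nu'$ occur in $\pi'$. Append $\nu''=\Walk(\nu,\nu')$ to $\pi'$, and set $r''=\Walk(r,r')$. This is defined because $r'\ll r$. By linearity, $\E[r''\mid r,\pi]=\Walk(r,r)=r$, so $S''$ is a $(k+1)$-refinement of $S$. Let
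\[
s=\kappa\,r'W+(1-\kappa)\,r''W,\qquad \sigma=\kappa\,\nu'W+(1-\kappa)\,\nu''W.
\]

The kernel $r(x|y)$ sends $s$ to $r''$, and sends $rW$ to $r$. By data processing and convexity,
\[
D(r''\|r)\le D(s\|rW)\le\kappa D(r'W\|rW)+(1-\kappa)D(r''W\|rW).
\]
Thus $D_\kappa(r''\|r)\le\kappa D(r'W\|rW)$. By Eq.~(\ref{eq:comp}), the expectations of the two sides are $a''-a$ and $b'-b$. This proves the first inequality.

Next, $r''$ and $\nu''$ are the $x$-marginals of $s(y)r(x|y)$ and $\sigma(y)\nu(x|y)$. Put $h(y)=D(r(\cdot|y)\|\nu(\cdot|y))$. By the chain rule and joint convexity,
\begin{align*}
D(r''\|\nu'')&\le D(s\|\sigma)+\sum_ys(y)h(y)\\
&\le\kappa D(r'W\|\nu'W)+(1-\kappa)D(r''W\|\nu''W)+\sum_ys(y)h(y).
\end{align*}
The function $h$ depends only on $(r,\pi)$, and $\E[s\mid r,\pi]=rW$. So the last sum has conditional mean
\[
\sum_yrW(y)h(y)=D(r\|\nu)-D(rW\|\nu W)=D_\kappa(r\|\nu)-\kappa D(rW\|\nu W).
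\]
Taking expectations gives $u''\le v'+u-v$.

(iii) Keep $r$, and append $\nu^+=\Update(\nu)$. Let $C$ be the normalizing sum in Eq.~(\ref{eq:update}). For any cluster $w$, substitute Eq.~(\ref{eq:update}) into $D(w\|\nu^+)$ and use $\kappa B+1-\kappa=\beta$. This gives
\[
D_\kappa(w\|\nu^+)=\kappa B\,D(wW\|\nu W)-\Phi(w)+\log C.
\]
Taking $w=\nu^+$ shows that $\log C\le\Phi(\nu^+)$. Since $\nu^+$ is a candidate, $\log C\le G$. Now take $w=r$ and average. Eq.~(\ref{eq:comp}) gives $\E\Phi(r)=\Phi(r_0)+Bb-a$. Therefore
\[
u^+\le Bv-Bb+a-\Gamma=u-\Delta_*(S).\qedhere
\]
\end{proof}

\subsection{Induction over scales}

For $0\le j\le T$, let $t_j=(1+\delta)^j$ and $\tau_j=t_j-1$. Define
\[
P_j(S)=a+\tau_ju,\qquad Q_j(S)=b+\tau_jv,
\]
and, for $j\ge1$,
\[
\Delta_j(S)=\Gamma+BQ_{j-1}(S)-P_j(S).
\]
Since $(1+\delta)\tau_{j-1}=\tau_j-\delta$, comparing coefficients gives
\begin{equation}\label{eq:scale}
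(1+\delta)\Delta_j(S)=\Delta_{j+1}(S)+\delta\,\Delta_*(S)\qquad(1\le j<T).
\end{equation}
Put
\[
\zeta=\frac{\Lambda}{M},\qquad \eta_j=2\delta\Lambda+(T-j)B\zeta,\qquad k(j,c)=2\binom{T-j+c}{c}-1.
\]
Pascal's rule gives $k(j,c)=k(j+1,c)+1+k(j,c-1)$ for $j<T$ and $c\ge1$.

Consider the state with $r=r_0$ and the program of length zero. It has $a=b=0$ and $v=\kappa D(r_0W\|q)$. Applying Lemma~\ref{lem:moves}(iii) gives a state $S_0$ of length $1$ with $a=0$ and $0\le u\le\kappa BD(r_0W\|q)-\Gamma$. Hence
\begin{equation}\label{eq:start}
u(S_0)<\Lambda\qquad\text{and}\qquad\Gamma<\Lambda.
\end{equation}

\begin{lemma}\label{lem:induct}
Let $1\le j\le T$, and let $c\ge0$ be an integer. Let $S$ be a state of length at most $K-k(j,c)$ with $P_j(S)<c\,\zeta\tau_j$. Then $S$ has a $k(j,c)$-refinement $S^*$ with
\begin{equation}\label{eq:claim}
\Gamma+BQ_{j-1}(S^*)-P_j(S)\ \le\ t_j\eta_j.
\end{equation}
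\end{lemma}

\begin{proof}
We use induction on $T-j+c$. For $c=0$ the hypothesis cannot hold, so there is nothing to prove.

For $j=T$, take $S^*$ from Lemma~\ref{lem:moves}(i). By Eq.~(\ref{eq:start}) and $\kappa B\gamma\le\Lambda$, the left side of Eq.~(\ref{eq:claim}) is at most
\[
\Lambda+\kappa B\log|\Y|+t_T\,\kappa B\delta\gamma
\le\Lambda(1+\gamma^{-1}\log|\Y|)+t_T\delta\Lambda\le2t_T\delta\Lambda.
\]
The last step is the choice of $T$ in Eq.~(\ref{eq:param}).

Now let $j<T$ and $c\ge1$. Since $a\ge0$, we have $P_{j+1}(S)/\tau_{j+1}\le P_j(S)/\tau_j<c\zeta$. The statement for $(j+1,c)$ therefore gives a $k(j+1,c)$-refinement $S'$ of $S$ with
\begin{equation}\label{eq:inner}
\Gamma+BQ_j(S')-P_{j+1}(S)\le t_{j+1}\eta_{j+1}.
\end{equation}

\emph{Case 1: $Q_j(S)-Q_j(S')\ge\zeta\tau_j$.} Lemma~\ref{lem:moves}(ii) gives a $(k(j+1,c)+1)$-refinement $S''$ of $S$ with
\[
P_j(S'')\le P_j(S)+Q_j(S')-Q_j(S)\le P_j(S)-\zeta\tau_j<(c-1)\zeta\tau_j.
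\]
Its length is at most $K-k(j,c-1)$. Apply the statement for $(j,c-1)$ to $S''$. The resulting state $S^*$ is a $k(j,c)$-refinement of $S$. It satisfies Eq.~(\ref{eq:claim}) because $P_j(S'')\le P_j(S)$.

\emph{Case 2: $\Delta_*(S)\ge\zeta$.} Lemma~\ref{lem:moves}(iii) gives a $1$-refinement $S^+$ with $P_j(S^+)\le P_j(S)-\zeta\tau_j$. Conclude as in Case 1.

\emph{Case 3: neither holds.} Then Eq.~(\ref{eq:inner}) gives $\Delta_{j+1}(S)\le t_{j+1}\eta_{j+1}+B\zeta\tau_j$. By Eq.~(\ref{eq:scale}),
\[
(1+\delta)\Delta_j(S)\le t_{j+1}\eta_{j+1}+B\zeta\tau_j+\delta\zeta
\le t_{j+1}(\eta_{j+1}+B\zeta)=t_{j+1}\eta_j.
\]
Thus $\Delta_j(S)\le t_j\eta_j$, and $S^*=S$ satisfies Eq.~(\ref{eq:claim}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Eq.~(\ref{eq:start}), $P_1(S_0)=\delta\,u(S_0)<\delta\Lambda=M\zeta\tau_1$. Also $1+k(1,M)\le K$. So Lemma~\ref{lem:induct} applies to $S_0$ with $j=1$ and $c=M$. We have $Q_0(S^*)\ge0$ and $\eta_1\le2\delta\Lambda+TB\Lambda/M\le3\delta\Lambda$. Therefore
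\[
\Gamma\le\delta\Lambda+3(1+\delta)\delta\Lambda\le5\delta\Lambda.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:tight}}\label{app:tight}

\begin{proof}
Let $\phi(u)=u\log u-u+1$. For $f:\X\to[0,\infty)$ and a convex function $\psi$, put
\[
\bar f=\E[f(X)|Y],\qquad \cE_\psi(f)=\E\psi(f)-\E\psi(\bar f)\ge0,\qquad \Ent f=\E\phi(f)-\phi(\E f).
\]
For $f=r/p$, we have $\Ent f=D(r\|p)$ and $\cE_\phi(f)=D(r\|p)-D(rW\|q)$. Both functionals are homogeneous of degree one. With $\gamma=\gamma_\epsilon$, the hypothesis therefore reads
\begin{equation}\label{eq:defect}
\cE_\phi(g)\ge\alpha(\Ent g-\gamma\,\E g)\qquad\text{for all } g\ge0.
\end{equation}
Fix $f\ge0$ with $\E f=1$ and $V=\Ent f>0$. We must show that $\cE_\phi(f)\ge(1-6\epsilon)\alpha V$. If $V\ge\gamma/\epsilon$, this follows from Eq.~(\ref{eq:defect}). So assume
\begin{equation}\label{eq:small}
V<\gamma/\epsilon=a_0^2\,e^{-2/\epsilon}/4,\qquad\text{where } a_0=\epsilon e^{-2/\epsilon}.
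\end{equation}

\paragraph{Splitting $\phi$.}
Let $m(a)=\E(|f-1|-a)_+$. Since $\phi''\ge1/2$ on $(0,2]$, comparing second derivatives gives $\int_0^1(|u-1|-a)_+\,da\le2\phi(u)$. Thus $\int_0^1m(a)\,da\le2V$. As $\log(\epsilon/a_0)=2/\epsilon$, some $a\in[a_0,\epsilon]$ satisfies $a\,m(a)\le\epsilon V$. Fix this $a$.

Let $c=c(u)$ be the point of $[1-a,1+a]$ nearest to $u$. Then $\phi=\phi_0+\phi_1$, where
\[
\phi_0(u)=\phi(c)+(u-c)\log c,\qquad \phi_1(u)=c\,\phi(u/c).
\]
Both are convex and nonnegative. The second derivative of $\phi_0$ is $1/u$ inside $[1-a,1+a]$ and zero outside. Put $V_i=\E\phi_i(f)$, so that $V_0+V_1=V$.

\paragraph{The central part.}
Taylor's formula gives
\[
\phi_0(u)-\phi_0(v)-\phi_0'(v)(u-v)\ \ge\ \frac{(c(u)-c(v))^2}{2(1+a)}.
\]
Take $u=f$ and $v=\bar f$, and average. The linear term has mean zero, and $c(\bar f)$ is a function of $Y$. Since $\alpha\le1-\rho_m^2$,
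\[
\cE_{\phi_0}(f)\ge\frac{\E\Var(c(f)\mid Y)}{2(1+a)}\ge\frac{\alpha\Var c(f)}{2(1+a)}.
\]
Also $(\E c(f)-1)^2\le m(a)^2\le\epsilon^2V^2/a_0^2\le\epsilon V$ by Eq.~(\ref{eq:small}), and $|\log c|\le2a$. Hence
\[
V_0\le\frac{\E(c(f)-1)^2}{2(1-a)}+2a\,m(a)\le\frac{\Var c(f)}{2(1-a)}+3\epsilon V.
\]
Since $(1-a)/(1+a)\ge1-2\epsilon$, these bounds give
\begin{equation}\label{eq:central}
\cE_{\phi_0}(f)\ge\alpha(V_0-5\epsilon V).
\end{equation}

\paragraph{The tail part.}
We claim that $\cE_{\phi_1}(f)\ge(1-\epsilon)\alpha V_1$. We may assume $V_1>0$. Put $\Psi=\phi_1/V_1$, and define $H(u)\ge1$ by $\phi(H(u))=\Psi(u)$.

We first check that $H$ is convex. The function $\chi=\phi\phi''/(\phi')^2$ is decreasing, because
\[
\chi(e^w)=\int_0^1(1-s)e^{-sw}\,ds.
\]
On each side of $[1-a,1+a]$, the value $c$ is constant, and $c/V_1\ge1$. So $H(u)\ge u/c$ there. Differentiating $\phi(H)=\Psi$ twice gives
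\[
\phi'(H)\,H''=\frac{(\Psi')^2}{\Psi}\,\big[\chi(u/c)-\chi(H)\big]\ \ge\ 0.
\]
Thus $H$ is convex and decreasing on the left, equal to $1$ in the middle, and convex and increasing on the right. It is continuous, so it is convex.

Let $g=H(f)$, so that $\E\phi(g)=1$. Jensen's inequality gives $\bar g\ge H(\bar f)\ge1$, and hence $\phi(\bar g)\ge\Psi(\bar f)$. Therefore
\begin{equation}\label{eq:compare}
\cE_\phi(g)\le\cE_{\phi_1}(f)/V_1.
\end{equation}
We have $g=1$ outside the event $A=\{|f-1|>a\}$. By Eq.~(\ref{eq:small}), $\Pr(A)\le4V/a^2\le e^{-2/\epsilon}$. Young's inequality $\theta u\le\phi(u)+e^\theta-1$, with $\theta=2/\epsilon$, gives $\E[g\mathbf 1_A]\le\epsilon$. So $1\le\E g\le1+\epsilon$ and $\Ent g\ge1-\epsilon^2/2$.

Eq.~(\ref{eq:defect}) now gives $\cE_\phi(g)\ge\alpha(1-\epsilon^2/2-2\gamma)\ge(1-\epsilon)\alpha$. By Eq.~(\ref{eq:compare}), the claim follows. Adding Eq.~(\ref{eq:central}) gives $\cE_\phi(f)\ge(1-6\epsilon)\alpha V$.
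\end{proof}

\section{Proofs of Theorems \ref{thm:cond} and \ref{thm:threshold}}\label{app:threshold}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
Part (a) follows from Eq.~(\ref{eq:beta0}). For (b), Theorem~\ref{thm:main} and data processing give, for every cluster $r$,
\[
\beta D(rW\|q)-D(r\|p)\le\epsilon(\beta-1)\big(D(r\|p)+2\gamma\big).
\]
With $\alpha=1-1/\beta$, this rearranges to
\[
D(r\|p)-D(rW\|q)\ge\alpha\big[(1-\epsilon)D(r\|p)-2\epsilon\gamma\big]\ge(1-\epsilon)\alpha\big(D(r\|p)-\gamma\big).
\]
Since $\alpha\le1-\rho_m^2$, Theorem~\ref{thm:tight} gives $\alpha_0\ge(1-6\epsilon)(1-\epsilon)\alpha\ge(1-7\epsilon)\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Consider the bipartite graph of pairs with $p(x,y)>0$. It has at most $n$ edges. If it is disconnected, then $\rho_m=\beta_0=1$ and step 1 is correct.

Otherwise, we claim that $\alpha_0\ge1/(4n^3)$. Use the notation of Appendix~\ref{app:tight}. Let $f\ge0$ have mean one, and put $g=\sqrt f$. The inequality $\log u\ge2(1-u^{-1/2})$ shows that the entropy of a nonnegative function is at least the variance of its square root. Apply this given $Y$. Then apply Cauchy--Schwarz along a path from a maximum to a minimum of $g$:
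\[
\cE_\phi(f)\ge\sum_{x,y}p(x,y)\big(g(x)-\bar g(y)\big)^2\ge(\osc g)^2/n^2.
\]
Since $f\le n$, we also have $\Ent f\le\Var f\le4n(\osc g)^2$. This proves the claim.

Let $\epsilon'=\epsilon/16$ be the accuracy of the algorithm. By Eq.~(\ref{eq:beta0}) and Theorem~\ref{thm:cond}(a), $\hat\alpha\ge\alpha_0$ holds throughout. So there are $O(\epsilon^{-1}\log n)$ rounds, and every tested $\beta$ lies in $[1+1/(8n^3),\,1/\epsilon']$. The running time follows from Eq.~(\ref{eq:K}) and Appendix~\ref{app:prelim}.

At termination, Theorem~\ref{thm:cond}(b) gives $\alpha_0\ge(1-7\epsilon')(1-\epsilon')\hat\alpha\ge\hat\alpha/(1+\epsilon)$. Finally, if $\hat\alpha\le(1+\xi)\alpha_0$ with $\xi=\epsilon/(2b)$ and $\beta_0\le b$, then
\[
\hat\beta-1=\frac{\hat\alpha}{1-\hat\alpha}\le(\beta_0-1)\Big(1+\frac{\xi\beta_0}{1-\xi(\beta_0-1)}\Big)\le(1+\epsilon)(\beta_0-1).\qedhere
\]
\end{proof}

\section{Proofs of Theorem \ref{thm:encoder} and Corollary \ref{cor:frontier}}\label{app:encoder}

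\begin{proof}[Proof of Theorem \ref{thm:encoder}]
For a positive distribution $s$ on $\Y$, let
\[
k_s(x)=\exp\Big(\beta\sum_yW(y|x)\log\frac{s(y)}{q(y)}\Big).
\]
A finite mixture $m=\sum_zw_zk_{s_z}$ defines an encoder $\hat Z$ by $p(z|x)=w_zk_{s_z}(x)/m(x)$. The variational bounds on mutual information give
\[
I(X;\hat Z)\le\E\log\frac{p(\hat Z|X)}{w_{\hat Z}}
=\beta\,\E\log\frac{s_{\hat Z}(Y)}{q(Y)}-\E\log m(X)\le\beta I(Y;\hat Z)-\E\log m(X).
\]
Hence
\begin{equation}\label{eq:mix}
\E\log m(X)\le-\IB_\beta(\hat Z)\le(\beta-1)\log n.
\end{equation}

Let $g=\min\{1,\epsilon(\beta-1)\gamma\}$, and start from $m=k_q=1$. In each round, list the candidates for $\mu=p/m$. Stop if none has gain above $g$.

Otherwise, take a candidate $\nu$ with $\Phi(\nu)>g$. Put $s=\nu W$, $h=k_s/m-1$ and $\bar h=\E h(X)$. By Jensen's inequality,
\[
\log(1+\bar h)=\log\sum_x\mu(x)k_s(x)\ge\Phi(\nu),
\]
so $\bar h\ge g$. Since $p(x)\ge1/n$ and $h\ge-1$, we have $\E h^2\le n(1+\bar h)^2$. Replace $m$ by $(1-\theta)m+\theta k_s$, where $\theta=\bar h/(2n(1+\bar h)^2)\le1/2$. Then $\E\log m$ increases by
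\[
\E\log(1+\theta h)\ge\theta\bar h-\theta^2\E h^2\ge\frac{\bar h^2}{4n(1+\bar h)^2}\ge\frac{g^2}{16n}.
\]
By Eq.~(\ref{eq:mix}), there are at most $16n(\beta-1)g^{-2}\log n$ such rounds. After $i$ rounds we have $2^{-i}\le m\le n^\beta$, so the running time bound of Appendix~\ref{app:prelim} applies.

At termination, let $Z$ be any encoder. Apply Theorem~\ref{thm:main} to each cluster $p(\cdot|z)$, and average over $z$. Since $D(r\|p/m)=D(r\|p)+\sum_xr(x)\log m(x)$, we obtain
\[
-\IB_\beta(Z)-\E\log m(X)\le g+\epsilon(\beta-1)\big(I(Y;Z)+\gamma\big).
\]
Together with Eq.~(\ref{eq:mix}), this proves the theorem with $2\gamma$ in place of $3\gamma$. The remaining $\gamma$ absorbs rounding.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:frontier}]
Let $L=\lceil2/\epsilon\rceil$ and $\gamma=1/\log n$. We may assume $n\ge\max\{L,3\}$, since a dataset of size $n$ is also a dataset of any larger size. Apply Theorem~\ref{thm:encoder} with accuracies $1/L$ and $\gamma/3$, at $\beta=L/i$ for $i=1,\dots,L-1$. Call the resulting encoders $Z_i$, and let $Z_L$ be trivial.

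Let $Z$ attain $F(R)$. Given $\sigma\in[0,1]$, choose $i\ge1$ with $\sigma\le i/L\le\sigma+1/L$. For $\sigma>1$, choose $i=L$. Theorem~\ref{thm:encoder} and $I(Y;Z)\le I(X;Z)\le R$ give
\[
I(Y;Z_i)-\sigma I(X;Z_i)\ \ge\ F(R)-\sigma R-\epsilon(R+\gamma).
\]
Time-sharing among the $Z_i$, with the index included in the output, averages both mutual informations. By linear programming duality, the best time-sharing of rate at most $R$ achieves
\[
\min_{\sigma\ge0}\Big\{\sigma R+\max_i\big[I(Y;Z_i)-\sigma I(X;Z_i)\big]\Big\}\ \ge\ F(R)-\epsilon(R+\gamma).\qedhere
\]
\end{proof}

\section{Proof of Corollary \ref{cor:lsi}}\label{app:lsi}

\begin{proof}
We may assume that $\epsilon$ is small. For $\theta\in(0,1)$, let
\[
J_\theta(a,b)=\theta\phi(a)+(1-\theta)\phi(b)-\phi(\theta a+(1-\theta)b).
\]
This function and its first derivatives vanish at $a=b>0$, and
\begin{equation}\label{eq:J}
\partial_a^2J_\theta(a,b)=\frac{\theta(1-\theta)\,b}{a\,(\theta a+(1-\theta)b)}.
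\end{equation}
Let $\omega$ be a finitely supported positive measure on $(0,1)$, of total mass $|\omega|$. Draw $\theta\sim\omega/|\omega|$ independently of $(A,A')$, and set $Y=(A,A',\theta)$. Let $X=A$ with probability $\theta$, and $X=A'$ otherwise. Then $X\sim\pi$, and this dataset satisfies
\begin{equation}\label{eq:chain}
|\omega|\,\alpha_0=\inf_f\frac{\E\int J_\theta(f(A),f(A'))\,d\omega(\theta)}{\Ent f}.
\end{equation}
By Theorem~\ref{thm:threshold}, it suffices to choose $\omega$ so that the dataset has polynomial size and Eq.~(\ref{eq:chain}) is within a factor $1+O(\epsilon)$ of the desired constant.

\paragraph{The log-Sobolev constant.}
We have
\[
\frac12(\sqrt a-\sqrt b)^2=\frac1{4\pi}\int_0^1\frac{J_\theta(a,b)}{(\theta(1-\theta))^{3/2}}\,d\theta,
\]
where $\pi$ in this paragraph is the usual number. Indeed, both sides vanish to first order at $a=b$. Their second derivatives in $a$ agree by Eq.~(\ref{eq:J}) and
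\[
\int_0^1\frac{d\theta}{\sqrt{\theta(1-\theta)}\,(\theta a+(1-\theta)b)}=\frac{\pi}{\sqrt{ab}}.
\]
Taylor's formula and symmetry extend the identity to $a=0$ and $b=0$.

The ratio $J_\theta(a,b)/(\sqrt a-\sqrt b)^2$ is unchanged by scaling $(a,b)$. It extends continuously to $\theta\in(0,1)$ and the compact segment $a+b=1$, $a,b\ge0$. Its value at $a=b$ is $2\theta(1-\theta)$, which also integrates to $1/2$ against the weight above. By Dini's theorem, the integrals of this ratio over $[\xi,1-\xi]$ converge to $1/2$ uniformly on the segment as $\xi\to0$. A Riemann sum then gives a measure $\omega$, depending only on $\epsilon$, with
\[
\int J_\theta(a,b)\,d\omega(\theta)=(1\pm\epsilon)\cdot\tfrac12(\sqrt a-\sqrt b)^2\qquad\text{for all } a,b\ge0.
\]
The resulting dataset has size $O_\epsilon(n)$.

\paragraph{The modified log-Sobolev constant.}
Put $L(a,b)=a\log(a/b)-a+b$, so that $\partial_a^2L=1/a$. By stationarity, the numerator in $\alpha_{\rm MLS}$ equals $\E L(f(A),f(A'))$. Let $\omega$ be a mass $1/\theta$ at one point $\theta\le1/2$, chosen below. Eq.~(\ref{eq:J}) gives $J_\theta/\theta\le L$, so $|\omega|\alpha_0\le\alpha_{\rm MLS}$. It also gives
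\begin{equation}\label{eq:L}
J_\theta(a,b)/\theta\ge(1-2\theta R)\,L(a,b)\qquad\text{whenever } R\ge1 \text{ and } a\le Rb.
\end{equation}

The function $\phi(1+h)/h^2$ is positive, continuous and decreasing on $[-1,\infty)$. Hence there is $\xi>0$, depending only on $\epsilon$, with $\phi(1+(1-\xi)h)\ge(1-\epsilon)\phi(1+h)$ for all $h\ge-1$. Here we use monotonicity for $h\ge0$ and uniform continuity on $[-1,0]$. Choose $\theta=\epsilon\xi/n$.

Given $f\ge0$ with mean one, put $f'=(1-\xi)f+\xi$. Then $\xi\le f'\le n$ and $\Ent f'\ge(1-\epsilon)\Ent f$. The function $J_\theta$ is jointly convex and vanishes at $(1,1)$. By Eq.~(\ref{eq:L}) with $R=n/\xi$,
\[
\frac{\E J_\theta(f(A),f(A'))}{\theta}\ge\frac{\E J_\theta(f'(A),f'(A'))}{\theta}\ge(1-2\epsilon)\,\alpha_{\rm MLS}\Ent f'.
\]
Therefore $|\omega|\alpha_0\ge(1-3\epsilon)\alpha_{\rm MLS}$. This dataset has size $O_\epsilon(n^2)$.
\end{proof}

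\end{document}
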